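# Monadic Second Order Inference on Networks of Bounded Moral Treewidth: A Proof by Independent Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodlaender [3] showed that the probability of a fixed regular property, in particular of one expressible in counting monadic second order logic, can be computed in linear time on probabilistic networks with binary variables whose moral graph has bounded treewidth. Arithmetic operations are counted at unit cost. We give a short proof of this theorem. Every node of a parse tree guesses the values of its own variables, independently of all other nodes. Conditional on the guesses agreeing, they have the distribution of the network. The algorithm then follows from the product rule for independent events.

## 1 Introduction

This paper gives a short proof of a theorem of Bodlaender [3]. Fix a property of a graph and a vertex set that is *regular*, i.e., recognized by finite tree automata. The theorem concerns probabilistic networks with binary variables whose moral graph has bounded treewidth. It says that the probability that the set of true variables has the property can be found in linear time, with arithmetic at unit cost.

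Two older results lie behind it. Lauritzen and Spiegelhalter [11] showed how to compute the probability of a single variable in such networks. Courcelle [6] showed that all properties expressible in counting monadic second order logic (CMSOL) are regular. So the theorem covers, for instance, the probability that the true variables induce a connected subgraph.

The proof in [3] is by dynamic programming, and is related to the work of Courcelle and Mosbah [7]. It defines table entries as constrained sums of products over the configurations of a subgraph. For each of five graph operations, a recurrence must then be found and checked against this definition; two of the five are treated in [3]. Amarilli, Bourhis and Senellart [1] take a more modular route to results of this kind for probabilistic databases. They compile the automaton into a circuit, combine it with a circuit that describes the correlations, bound the treewidth of the result, and apply the algorithm of [11].

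Our proof removes the correlations at the start. Each node of the parse tree draws a private guess for its variables, and the automaton is run on these guesses, failing if two neighbors disagree. Disjoint subtrees are now independent, so the distribution of the outcome can be computed by multiplying probabilities. There is no sum-of-products invariant to maintain and no recurrence to check for each operation. No circuit or inference algorithm is used. The proof cites only two standard facts on tree decompositions (Theorem 1), which the proof in [3] also needs.

The ingredients are known. Sampling from a product of distributions by letting the factors draw independently until they agree is described by Hinton [9]. Private copies of variables, tied by equality constraints, appear in Forney [8]. Jha and Suciu [10] express correlated databases as independent ones conditioned on a constraint. Cohen, Kimelfeld and Sagiv [5] compute acceptance probabilities of deterministic automata on trees generated by independent choices, also under conditioning; our Claim 2 is an elementary instance of that method. The contribution here is the observation that guessing on the parse tree itself reduces the theorem to this elementary instance.

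Section 2 contains the definitions and the routine construction of a parse tree. The theorem is proved in Section 3. Section 4 gives some extensions, and Section 5 compares the resulting algorithm with that of [3].

## 2 Preliminaries

### 2.1 Probabilistic networks

A *configuration* on a set $X$ is a map $X\to\{\text{true},\text{false}\}$, and $\mathcal C(X)$ is the set of these maps. Two configurations *agree* if they are equal where both are defined. We write $x|_Y$ for the restriction of $x$ to $Y$, and $\{x\}$ for the set of elements that $x$ makes true.

Let $G=(V,A)$ be a directed acyclic graph with $n\ge 1$ vertices. Let $e_v$ be the set consisting of $v$ and its parents. A *probabilistic network* $(G,\kappa)$ has a table $\kappa_v:\mathcal C(e_v)\to[0,1]$ for each vertex $v$. For any fixed values of the parents, $\kappa_v$ is a probability distribution on the value of $v$. A configuration $x\in\mathcal C(V)$ has probability

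$$\Pr(x)=\prod_{v\in V}\kappa_v(x|_{e_v}). \tag{1}$$

In the *moral graph*, two distinct vertices are adjacent when some $e_v$ contains both. The *mixed hypergraph* of the network is $H=(V,E,A)$, with hyperedges $E=\{e_v\mid v\in V\}$ and arcs $A$. The sets $e_v$ are distinct, as two vertices cannot be parents of each other.

As in [3], a property $P$ with a free vertex set variable is evaluated on $H$, so it may refer to both arcs and hyperedges. We want to compute

$$\Pr(P)=\sum_{x\in\mathcal C(V):\ P(H,\{x\})}\Pr(x).$$

Also as in [3], an arithmetic operation takes one unit of time. The sizes of the numbers are bounded in Section 5.

### 2.2 Treewidth and parse trees

A *tree decomposition* of a graph is a tree whose nodes carry vertex sets, called *bags*. Each edge must lie in a bag, and the bags containing any given vertex must form a non-empty connected subtree. The *width* is the largest bag size minus one, and the *treewidth* of the graph is the least possible width.

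**Theorem 1.** *(i) (See [4].) Every clique of a graph lies in some bag of each of its tree decompositions.*

*(ii) [2] For fixed $k$, given an $n$-vertex graph of treewidth at most $k$, one can find a tree decomposition of width at most $k$, with $O(n)$ bags, in $O(n)$ time.*

**Definition 1.** A *parse tree* of $H$ of width at most $k$ is a rooted binary tree in which each node $i$ has a list $X_i$ of at most $k+1$ distinct vertices, its *terminals*. The list of the root is empty. Each node has one of the following types.

- CreateHyperedge or CreateArc: a leaf whose list is a hyperedge, or an arc (tail first), which the leaf *creates*.
- AddTerminal or DropTerminal: a node with one child, whose list is that of the child with one vertex inserted, or deleted.
- Join: a node with two children, both having the same list as the node.

Moreover:

- **(a)** each hyperedge and each arc is created by exactly one leaf;
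- **(b)** for each $v\in V$, the nodes $i$ with $v\in X_i$ form a non-empty connected subtree.

The *label* of a node records its type, the length of its list, and the position of the inserted or deleted vertex, if any.

The labels form an expression for $H$ in the operations of [3], and the lists only name the terminals. Indeed, (b) ensures that an added vertex is new, and that the two sides of a Join share only their terminals.¹

**Lemma 1.** *For fixed $k$, if the moral graph has treewidth at most $k$, then a parse tree of $H$ of width at most $k$, with $O(n)$ nodes, can be built in $O(n)$ time.*

*Proof.* Each $e_v$ is a clique of the moral graph. So $|e_v|\le k+1$, and the moral graph can be built in linear time. Take a tree decomposition of it from Theorem 1, and attach a new empty bag as its root. Assign each $v$ to one bag that contains $e_v$, by testing $e_v\subseteq B$ for all bags $B$ and all $v\in B$. Write all lists in one fixed topological order of $G$.

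Process the bags bottom-up. At a bag $B$, collect the trees made at its children. For each $v$ assigned to $B$, also collect new leaves for $e_v$ and for the arcs into $v$. On top of each collected tree, drop the terminals outside $B$ and then add the missing vertices of $B$. Combine the results by Join nodes. (If nothing was collected, no tree is made at $B$.) This takes constant time per bag and per leaf, and there are at most $(k+1)n$ leaves.

The tree made at the root satisfies (a), and each of its lists lies in a bag. For (b), note that $v$ occurs in the leaf for $e_v$. Directly above each component of the set of nodes containing $v$ is a node that drops $v$. But $v$ is dropped only once, on leaving the highest bag that contains it. ∎

¹ In [3], AddTerminal is written as appending the new terminal. Some freedom in ordering terminals must be understood there, since appending alone cannot generate the three arcs of a triangle $uvw$. (If $u$ is dropped first, the arc between $u$ and $v$ forces $v$ before $w$, and the arc between $u$ and $w$ forces the opposite.) We allow insertion at any position. The two claims in Section 3 do not depend on this convention.

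### 2.3 Regular properties

A *tree automaton* $M$ has a finite set $S$ of states, a set of accepting states, and a deterministic transition function. Given a parse tree and $x\in\mathcal C(V)$, it assigns a state $s_i$ to each node $i$, bottom-up. This state is determined by the label of $i$, the values of the terminals of $i$, and the states of the children. Absorbing the label into the notation, we write

$$s_i=t_i\bigl(x|_{X_i},\,(s_j)_{j\text{ child of }i}\bigr). \tag{2}$$

$M$ *accepts* if the state of the root is accepting. The automata of [3] read only the values of the terminals that are new at $i$, so they are a special case.

A property $P$ is *regular* if for each $k$ there is an automaton that, for every $H$, every parse tree of $H$ of width at most $k$, and every $x$, accepts exactly when $P(H,\{x\})$ holds.

CMSOL has quantifiers over vertices, hyperedges, arcs and sets of these, the Boolean connectives, and tests for equality, membership, incidence and cardinality modulo a constant. The next result is needed only to apply the main theorem to this language.

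**Theorem 2** (Courcelle [6]). *Every CMSOL property with one free vertex set variable is regular.*

## 3 Main result

We now prove the main theorem of [3].

**Theorem 3** (Bodlaender [3]). *Fix an integer $k$ and a regular property $P$ with one free vertex set variable. Given a probabilistic network on $n$ binary variables whose moral graph has treewidth at most $k$, one can compute $\Pr(P)$ in $O(n)$ time, with arithmetic at unit cost.*

*Proof.* Let $M$ be the automaton for $P$ and $k$, and build a parse tree by Lemma 1. Consider the following random experiment, whose probabilities we denote by $\Pr^*$.

Each node $i$ draws a *guess* $y_i\in\mathcal C(X_i)$, independently of all other nodes. The leaf that creates $e_v$ tosses a fair coin for each parent of $v$, and then draws the value of $v$ from $\kappa_v$, given these parent values. Every other node tosses a fair coin for each of its terminals. The total number of fair coins is $m=\sum_i|X_i|-n$.

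Then, bottom-up, each node $i$ makes a *report* $z_i$. If some child reports failure, or reports a guess that disagrees with $y_i$, then $i$ reports failure. Otherwise it reports its guess and a state:

$$z_i=(y_i,s_i),\qquad s_i=t_i\bigl(y_i,\,(s_j)_{j\text{ child of }i}\bigr). \tag{3}$$

**Claim 1.** $\Pr(P)=2^m\cdot\Pr^*(\text{the root reports an accepting state})$.

*Proof.* The root avoids failure exactly when all adjacent nodes have agreeing guesses. By (b), this means that there is an $x\in\mathcal C(V)$, necessarily unique, with $y_i=x|_{X_i}$ for all $i$. For a given $x$, independence, (a) and (1) yield

$${\Pr}^*\bigl(y_i=x|_{X_i}\text{ for all }i\bigr)=2^{-m}\prod_{v\in V}\kappa_v(x|_{e_v})=2^{-m}\Pr(x).$$

On this event, (3) is the run (2) of $M$ on $x$, so the root state is accepting if and only if $P(H,\{x\})$ holds. Sum over the $x$ for which it holds. ∎

**Claim 2.** *The distribution of $z_i$ can be computed in $O(1)$ time from the distributions of the reports of the children of $i$.*

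*Proof.* The report $z_i$ is a function of at most three random variables: the guess $y_i$, whose distribution is given, and the reports of the children. These depend on disjoint sets of guesses, so they are independent. Each takes at most $2^{k+1}|S|+1$ values. Start with a table of zeros. For each of the $O(1)$ combinations of values, multiply their probabilities, and add the product to the entry for the resulting value of $z_i$. ∎

The algorithm applies Claim 2 to all $O(n)$ nodes, from the leaves to the root, and obtains $\Pr(P)$ from Claim 1. As $m=O(n)$, the total time is $O(n)$. The experiment is never carried out, so the algorithm is deterministic and exact. ∎

By Theorem 2, the conclusion holds in particular for every fixed CMSOL property with one free vertex set variable.

## 4 Extensions

Variants discussed in [3] follow from small changes to the experiment. Throughout, the width bound and the automaton are fixed, and arithmetic has unit cost.

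### 4.1 Larger domains

Suppose each variable has a bounded number of values, and $P$ is recognized by an automaton that reads these values. Replace each fair coin by a uniform choice from the relevant domain. The factor $2^m$ becomes the product of the domain sizes over all these choices, and the proof is otherwise the same.

### 4.2 Observations

Let $x_{\mathcal O}$ be an observed configuration on $\mathcal O\subseteq V$, with $\Pr(x_{\mathcal O})>0$. Let a node also report failure when its guess disagrees with $x_{\mathcal O}$. By the proof of Claim 1, the root reports an accepting state with probability $2^{-m}\Pr(P\wedge x_{\mathcal O})$, and avoids failure with probability $2^{-m}\Pr(x_{\mathcal O})$. The quotient is $\Pr(P\mid x_{\mathcal O})$, so one pass suffices.

### 4.3 Other models

Suppose we are given a parse tree of bounded width for an arbitrary mixed hypergraph. Let $\Pr(x)$ be proportional to $\prod_{e\in E}f_e(x|_e)$, for non-negative tables $f_e$ whose product is not identically zero. This includes Markov random fields. It also includes additional edges that serve only the query, for which we take $f_e=1$.

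Let the leaf that creates $e$ guess with probabilities proportional to $f_e$, and let all other nodes guess uniformly. The guesses are the restrictions of $x$ with probability $c\Pr(x)$, where $c>0$ does not depend on $x$. Hence $\Pr(P)$ is the probability that the root reports an accepting state, given that it does not fail. Claim 2 computes this in time linear in the size of the tree.

## 5 Conclusions

**Relation to the original algorithm.** What has been simplified is the proof; the algorithm is that of [3] up to scaling. If $m_i$ coins are tossed in the subtree of $i$, then the argument of Claim 1 shows that $2^{m_i}\Pr^*(z_i=(y,s))$ is the table entry $Q_i(y,s)$ of [3]. Our proof never needs this description, and Claim 2 takes the place of all five recurrences.

**Time and space.** The probability of failure is never used, so Claim 2 need only run through combinations in which no child fails and the guesses agree. This leaves at most $2^{k+1}|S|^2$ combinations per node.

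The experiment also bounds the sizes of the numbers. Suppose the entries of $\kappa$ are fractions, and let $D$ be the product of all their denominators. Every outcome of the experiment has a probability that is an integer multiple of $1/(2^mD)$. Every product and partial sum formed in Claim 2 is the probability of an event, so it is such a multiple too, and lies in $[0,1]$. For fixed $k$, each of these numbers can therefore be written with a number of bits linear in the length of the input.
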